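# The Price of Choosing Well: Optimal Prompt Selection Costs a Third of log M

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Long bound the optimism of an adaptively chosen prompt by its *context capacity*, the mutual information between the data and the selection transcript. A choice among $M$ recipes may spend $\log M$ nats. We ask how much of this a good choice must spend. With $k$ examples, losses in $[0,1]$, and $1\ll\log M\ll k$, attaining the minimax excess risk requires $(\frac13+o(1))\log M$ nats in the worst case, and this amount suffices. We determine the whole trade-off between excess risk and capacity, with its leading constant. It is attained by a Gibbs rule whose inverse temperature is drawn uniformly from an interval. The same rule minimizes the worst-case expectation of every bounded, continuous, increasing penalty on the winner's curse. Deterministic pipelines, and pipelines that must be minimax with high probability, need the full $\log M$. When the library contains a nearly perfect recipe, the fraction follows an explicit curve from $\frac13$ down to $\frac14$.

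## 1 Introduction

A prompt chosen and scored on the same $k$ examples looks better than it is. Li and Long [13] show that a pipeline of capacity $\kappa$ has expected optimism at most $\sqrt{\kappa/(2k)}$, and that keeping the empirical winner can attain this bound. They also propose SCAR, a Gibbs rule at a fixed temperature, and prove that its excess risk has the minimax order.

Their lower bound exhibits one pipeline that overfits. It does not say that every accurate pipeline does. All recipes in that construction have the same risk, so a blind choice is equally good and spends nothing. When one recipe is far ahead, the empirical winner is almost constant and again spends almost nothing. A pipeline that does not know its task must handle everything between these cases.

*How much capacity does it take to choose well?*

Let $\Delta=\sqrt{\log M/(2k)}$, the minimax excess risk to leading order. Table 1 gives the answer at minimax accuracy.

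| Requirement on every task | Least worst-case capacity | Attained by |
|---|---|---|
| Mean excess risk $\Delta$, no randomization | $\log M$ | empirical winner |
| Excess risk $\Delta$ with high probability | $\log M$ | SCAR |
| Mean excess risk $\Delta$ | $\frac13\log M$ | uniform inverse temperature |
| Mean risk $(\log M)/k$, given a perfect recipe | $\frac14\log M$ | exponential inverse temperature |

*Table 1: All entries hold up to factors $1+o(1)$ when $1\ll\log M\ll k$.*

**Contributions.** First, we find the exact frontier between mean excess risk and capacity (Theorems 4.1 and 4.2). Second, we show that the unavoidable optimism obeys a uniform law, and we give a certificate that matches it (Proposition 4.3 and Theorem 4.4). Third, we show which requirements remove the saving, and that logging the random seed is not one of them (Theorem 4.5 and Proposition 4.6). Fourth, we compute the optimal fraction for libraries whose best risk is small (Theorem 5.1).

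Section 3 defines the problem, Sections 4 and 5 state the results, and Appendix B contains the proofs.

## 2 Related work

**Information and Gibbs rules.** Mutual information controls selection bias [16, 18]. At inverse temperature $\lambda$, the Gibbs rule has information $O(\lambda^2/k)$ and bias $O(\lambda/k)$ [15, 18], with high-probability versions in [14]. The constant we use for a single temperature is the bounded-range constant of [7], and the risk bound for a single temperature is PAC-Bayesian [6]. Integrating a Gibbs mean over temperature is thermodynamic integration [10]. Mixing learning rates is also familiar in online learning [11]. What we add is that a specific temperature law is exactly optimal among all pipelines.

**Information that learning requires.** Lower bounds on the information used by accurate learners are known for classification [2, 4] and convex optimization [1]. For selection, the closest results are the privacy lower bound of Steinke and Ullman [17], the replicability bounds of Bun et al. [5], and the recent preprint [19]. The last proves a memorization lower bound for product Bernoulli laws and deduces a $\log^2M$ lower bound for replicable selection without polylogarithmic loss. We therefore do not claim the order $\log^2M/(k\varepsilon^2)$ at accuracy $\varepsilon$ as new. To our knowledge, the leading constant, the frontier down to the minimax risk, and the optimal rule are new.

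**The winner's curse.** Berman et al. [3] relate selection bias to regret when comparing bias corrections. Our converse uses the fact that a posterior is unaffected by selection, through an integration by parts as in Tweedie's formula [9] and fingerprinting [17]. Its new ingredient is a prior on which, to leading order, every improvement in risk has the same price in capacity.

## 3 Setup

A library has $M\ge2$ recipes, all scored on the same $k$ examples. We identify an example with its loss vector $Z\in[0,1]^M$. A *task* is any law $P$ on such vectors, so the losses of different recipes may be dependent. The store is $S=(Z_1,\dots,Z_k)\sim P^k$. Write
$$L(t)=\mathbb E Z_{1,t},\qquad \widehat L(t)=\frac1k\sum_i Z_{i,t},\qquad L^\star=\min_tL(t),\qquad \mathrm{gap}(t)=L(t)-\widehat L(t).$$

**Definition 3.1 (Pipeline and capacity).** A pipeline is a stochastic kernel, not depending on $P$, from $S$ to a transcript $T$ that names a recipe $J\in[M]$. Its capacity, excess risk, and gap on the task $P$ are
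$$\mathsf C_P=\mathrm I(T;S),\qquad \mathrm{exc}=L(J)-L^\star,\qquad \mathrm{gap}=\mathrm{gap}(J).$$

The task is held fixed, so $\mathsf C_P$ is the within-task overfitting budget of [13, Proposition D.22]. Information that only identifies the task is not charged.

We parametrize the target accuracy by $a\in(0,1]$:
$$\Lambda=a\sqrt{8k\log M},\qquad \varepsilon=\frac{\log M}{\Lambda}+\frac{\Lambda}{8k}=\frac12\Big(a+\frac1a\Big)\Delta .$$
As $a$ decreases from $1$, the target $\varepsilon$ runs through $[\Delta,\infty)$. In Section 4, asymptotic statements refer to sequences with $M\to\infty$ and $\varepsilon\to0$. Both $k$ and $a$ may vary with $M$. Logarithms are natural.

**Definition 3.2 (Tempered SCAR).** Let $Q_\lambda(t)\propto e^{-\lambda\widehat L(t)}$. SCAR with the uniform prior draws $J\sim Q_\Lambda$. *Tempered SCAR* draws $\lambda$ uniformly from $[0,\Lambda]$, independently of $S$, then draws $J\sim Q_\lambda$ and records $T=(\lambda,J)$.

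## 4 Main bounds

### 4.1 Achievable capacity

**Theorem 4.1 (Upper bound).** *For every $M$, $k$, $a$, and task, tempered SCAR satisfies*
$$\mathbb E\,\mathrm{exc}\le\varepsilon,\qquad \mathsf C_P\le\frac{a^2}{3}\log M,\qquad \mathbb E\,\mathrm{gap}\le\frac{a\Delta}2 .$$

*Proof idea.* The score averaged over $[0,\Lambda]$ equals the free energy at $\Lambda$, which is the quantity that bounds the risk of SCAR. So the averaging leaves the risk guarantee unchanged. The bounds on gap and capacity are linear and quadratic in $\lambda$, and averaging divides them by two and by three (Appendix B.2).

For example, take $M=k=64$. The standard bounds for the empirical winner are $0.180$ for mean excess risk, $4.16$ nats for capacity, and $0.180$ for mean gap. At $a=1$, Theorem 4.1 gives $0.180$, $1.39$, and $0.090$.

### 4.2 Sharpness

**Theorem 4.2 (Lower bound).** *Every pipeline has $\sup_P\mathbb E\,\mathrm{exc}\ge(1-o(1))\Delta$. If $\sup_P\mathbb E\,\mathrm{exc}\le(1+o(1))\varepsilon$, then*
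$$\sup_P\mathsf C_P\ge(1-o(1))\,\frac{a^2}{3}\log M .$$

Eliminating $a$, the least worst-case capacity at accuracy $\varepsilon\ge\Delta$ is
$$(1+o(1))\,\frac{2k}{3}\Big(\varepsilon-\sqrt{\varepsilon^2-\Delta^2}\Big)^2 .$$
To leading order, this is $\frac13\log M$ at $\varepsilon=\Delta$, $\frac1{12}\log M$ at $\varepsilon=\frac54\Delta$, and $\log^2M/(24k\varepsilon^2)$ when $\varepsilon\gg\Delta$. The formula remains valid when the capacity tends to zero.

*Proof idea.* Draw the risks independently from a density that rises steeply toward worse recipes. However a recipe is selected, its gap is then governed by the slope of the log-density at its risk. We choose that slope so that risk is an affine function of the capacity spent. Finally, we hide a few better recipes among the lucky scores, where no pipeline can find them (Appendices B.4 and B.5).

### 4.3 The law of the gap

The logged temperature gives a certificate that does not involve the library size.

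**Proposition 4.3 (Temperature certificate).** *Let $\lambda\ge0$ be independent of $S$ and let $J\sim Q_\lambda$. Put $\gamma=\lambda/(4k)$ and $\xi=\sqrt{\log(2/\delta)/(2k)}$. With probability at least $1-\delta$,*
$$\mathrm{gap}\le\gamma+2\sqrt{\gamma\xi}+2\xi .$$

For tempered SCAR, $\gamma$ is uniform on $[0,a\Delta]$. No equally accurate pipeline improves on this law.

**Theorem 4.4 (Uniform law).** *Assume $a^2\log M\to\infty$, and let $g:[0,\infty)\to\mathbb R$ be bounded, continuous, and nondecreasing. If $\sup_P\mathbb E\,\mathrm{exc}\le(1+o(1))\varepsilon$, then*
$$\sup_P\mathbb E\,g\Big(\frac{\mathrm{gap}_+}{a\Delta}\Big)\ge\int_0^1g(y)\,dy-o(1).$$
*For tempered SCAR, the left side converges to $\int_0^1g$.*

Take $g(y)=\min(y,1)$. For such a pipeline, any nonnegative surcharge that covers the gap with probability $1-\delta$ on every task has worst-case mean at least $(\frac12-\delta-o(1))a\Delta$. Proposition 4.3 gives mean $(\frac12+o(1))a\Delta$ for each fixed $\delta$.

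### 4.4 High-probability selection

Mean excess risk is the relevant criterion when a recipe is redrawn for each query, as in the SCAR algorithm of [13]. If a single draw must be good, the price triples and a fixed temperature becomes optimal.

**Theorem 4.5 (Realized risk).** *Suppose $\mathrm{exc}\le(1+o(1))\varepsilon$ with probability $1-o(1)$, uniformly over tasks. Then $\sup_P\mathsf C_P\ge(1-o(1))a^2\log M$. SCAR at $\Lambda$ satisfies this hypothesis and has $\mathsf C_P\le a^2\log M$ on every task.*

In particular, the worst-case capacity of SCAR at $\Lambda$ is asymptotically three times that of tempered SCAR.

### 4.5 Seeds and deterministic pipelines

A complete transcript in [13] includes random seeds, and recording a seed can increase capacity. With a suitable sampler the increase is small.

**Proposition 4.6 (Randomization).**

*(i) A deterministic pipeline with $\sup_P\mathbb E\,\mathrm{exc}\le\varepsilon$ has $\sup_P\mathsf C_P\ge(1-\varepsilon)\log M$.*

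*(ii) Let $\lambda$ be independent of $S$, and sample $J=\arg\min_tE_t/Q_\lambda(t)$ using independent standard exponentials $E=(E_t)$. If $\mathrm I(\lambda,J;S)\le\kappa$, then $\mathrm I(\lambda,E,J;S)\le\kappa+\log(\kappa+2)+2$.*

Our constants therefore persist for complete transcripts whenever the capacity budget diverges.

## 5 Application: libraries with a nearly perfect recipe

When the best risk is $O((\log M)/k)$, error counts are approximately Poisson and the constant changes. Define
$$\chi(v)=v+(1-v)\log(1-v)=\sum_{j\ge2}\frac{v^j}{j(j-1)},\qquad c(r)=\frac{\int_0^r\chi(v)\,dv}{r\,\chi(r)} .$$
The series shows that $c$ decreases from $c(0+)=\frac13$ to $c(1)=\frac14$.

Fix $r\in(0,1]$ and let $R=\log M/(k\chi(r))$. Let $\mathcal P_r$ be the set of tasks with $L^\star\le(1-r)R$. The case $r=1$ is the realizable case.

**Theorem 5.1 (Small risks).**

*(i) Draw $v$ uniformly from $[0,r)$ and then $J\sim Q_\lambda$ with $\lambda=-k\log(1-v)$. On every task in $\mathcal P_r$,*
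$$\mathbb EL(J)\le R,\qquad \mathsf C_P\le c(r)\log M .$$

*(ii) Let $M\to\infty$ and $\log M=o(k)$. Every pipeline has $\sup_{\mathcal P_r}\mathbb EL(J)\ge(1-o(1))R$. If this supremum is at most $(1+o(1))R$, then $\sup_{\mathcal P_r}\mathsf C_P\ge(c(r)-o(1))\log M$.*

Thus every finite class has a proper learner that, on realizable tasks, has mean risk at most $(\log M)/k$ and reveals at most $\frac14\log M$ nats. At this risk, the quarter cannot be improved in general.

## 6 Conclusion

Some context overfitting is a necessary cost of choosing well, and its amount can be computed. At minimax accuracy it is one third of the capacity of the empirical winner and one half of its optimism. Drawing the Gibbs temperature at random avoids the rest.

## A Limitations

Theorems 4.1 and 5.1(i) hold at every sample size, but their converses are asymptotic in $M$ and assume that the target accuracy tends to zero. Optimality is in the worst case over libraries and tasks. On a particular task, a fixed temperature or the empirical winner may have smaller risk. Tempering also raises the selected score, so a narrower certificate need not give a lower certified risk. For small risks we determine only the minimax endpoint of the frontier. We report no experiments.

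## B Proofs

Throughout, $m=\log M$, and $\mathrm{kl}$ is the binary relative entropy.

### B.1 Auxiliary inequalities

Both lemmas in this subsection are standard [7, 15, 18].

**Lemma B.1 (Change of measure).** *Let $\theta_t$ and $\psi_t\ge\log\mathbb Ee^{\theta_t\mathrm{gap}(t)}$ be numbers that may depend on the task but not on $S$. Then*
$$\mathsf C_P\ge\mathrm I(J;S)\ge\mathbb E[\theta_J\,\mathrm{gap}-\psi_J].$$
*One may take $\psi_t=\theta_t^2/(8k)$. Consequently $\mathbb E\,\mathrm{gap}\le\sqrt{\mathrm I(J;S)/(2k)}$.*

*Proof.* Apply the Donsker–Varadhan inequality to the law of $(J,S)$ and the product of its marginals. Under the product law, $e^{\theta_J\mathrm{gap}-\psi_J}$ has mean at most one. Hoeffding's lemma gives the stated $\psi_t$. Optimizing a constant $\theta$ gives the last claim. ∎

**Lemma B.2 (One temperature).** *Let $J\sim Q$, where $Q(t)\propto\Pi(t)e^{-\lambda\widehat L(t)}$ and $\Pi$ does not depend on $S$. Obtain $Q^{-i}$ by dropping example $i$ from the exponent. Then*
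$$\mathrm I(J;S)\le\sum_i\mathbb E\,\mathrm{KL}(Q\|Q^{-i})\le\frac{\lambda^2}{8k},\qquad \mathbb E\,\mathrm{gap}\le\frac\lambda{4k}.$$

*Proof.* The chain rule and independence give $\mathrm I(J;S)\le\sum_i\mathrm I(J;Z_i\mid S^{-i})$. Each term is at most $\mathbb E\,\mathrm{KL}(Q\|Q^{-i})$, because $Q^{-i}$ does not depend on $Z_i$.

The law $Q$ is the tilt of $Q^{-i}$ by $e^{-(\lambda/k)Z_{i,t}}$. Its divergence is therefore $\int_0^{\lambda/k}y\,\mathrm{Var}_y\,dy$, where $\mathrm{Var}_y\le\frac14$ is the variance of $t\mapsto Z_{i,t}$ under the tilt of strength $y$. This is at most $\lambda^2/(8k^2)$. Lemma B.1 then bounds the gap. ∎

### B.2 Proof of Theorem 4.1

Averaging Lemma B.2 over $\lambda$ gives $\mathsf C_P\le\Lambda^2/(24k)=a^2m/3$ and $\mathbb E\,\mathrm{gap}\le\Lambda/(8k)=a\Delta/2$.

Let $t^\star$ attain $L^\star$. Differentiating the log-partition function shows that, for every store,
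$$\frac1\Lambda\int_0^\Lambda\mathbb E_{Q_\lambda}\widehat L\,d\lambda=-\frac1\Lambda\log\Big(\frac1M\sum_te^{-\Lambda\widehat L(t)}\Big)\le\widehat L(t^\star)+\frac m\Lambda .$$
Take expectations and add the bound on the gap. ∎

### B.3 Proof of Proposition 4.3

Condition on $\lambda$ and put $F(y)=\log\sum_te^{-\lambda L(t)+y\,\mathrm{gap}(t)}$. Then $F'(y)$ is the mean gap under a Gibbs law with inverse temperature $y$ and prior proportional to $e^{(y-\lambda)L(t)}$. Lemma B.2 gives $\mathbb EF'(y)\le y/(4k)$. Hence, for $\theta>0$,
$$D:=\log\mathbb E_{t\sim Q_\lambda}e^{\theta\,\mathrm{gap}(t)}=F(\lambda+\theta)-F(\lambda)\quad\text{satisfies}\quad\mathbb ED\le\theta\gamma+\frac{\theta^2}{8k}.$$

As in [14], we apply bounded differences to the log-partition function. Replacing one example changes $D$ by at most $(2\lambda+\theta)/k$. McDiarmid's inequality gives $D\le\mathbb ED+(2\lambda+\theta)\xi$ except with probability $\delta/2$. Given $S$, Markov's inequality gives $\theta\,\mathrm{gap}\le D+2k\xi^2$ except with probability $\delta/2$. Together,
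$$\mathrm{gap}\le\gamma+\xi+\frac\theta{8k}+\frac{8k\gamma\xi+2k\xi^2}{\theta}.$$
The minimizing $\theta$ does not depend on $S$. It makes the last two terms sum to $\sqrt{4\gamma\xi+\xi^2}\le2\sqrt{\gamma\xi}+\xi$. ∎

### B.4 A family of hard priors

Call $\varphi$ a *shape* if it is an increasing homeomorphism of $[0,1]$ whose inverse is Lipschitz on $[\eta,1]$ for every $\eta>0$. Write $\bar\varphi=\int_0^1\varphi$. Fix a shape and $h\in(0,1)$. Given a slope $s>0$ and a base risk $\mu_0>0$, set
$$w=\frac{hm}{s(1-\bar\varphi)},$$
and assume $\mu_0+w<1$. On $[\mu_0,\mu_0+w]$, define $V(\mu)\in[0,1]$ and a probability density $q$ by
$$\mu=\mu_0+w\big(1-\varphi(V(\mu))\big),\qquad(\log q)'=sV. \tag{1}$$

Since $\int V\,d\mu=w(1-\bar\varphi)$, the density increases by the factor $M^h$ across the interval. Hence $q\ge M^{-h}/w$, and the window $B=[\mu_0,\mu_0+w/m]$ has mass at least $M^{-h}/m$. For fixed $\eta>0$, the function $(V-\eta)_+$ has Lipschitz constant $O(1/w)$.

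Under the *plain prior*, the risks $\mu_1,\dots,\mu_M$ are independent with density $q$. Under the *prior planted at* $\mu_*\in[0,\mu_0)$, each risk is then independently replaced by $\mu_*$ with probability $m/M$. Given the risks, all losses are independent Bernoulli variables.

In the lower-bound arguments, probabilities and expectations include the prior. We write $V=V(\mu_J)$, with $V=0$ if $J$ is planted.

The pairs consisting of a risk and its column of losses are independent across recipes. The transcript is independent of the risks given $S$. Therefore, **given $(S,T)$, the law of $\mu_J$ is the one-recipe posterior at the score $\widehat L(J)$.** Both lemmas below rest on this fact and hold uniformly over pipelines.

**Lemma B.3 (The best recipes).** *Let $M\to\infty$. Under the plain prior, $L^\star\le\mu_0+w/m$ with probability $1-o(1)$. Under the planted prior, put $x_0=(\mu_*-m^{1/4}\sqrt{\mu_*/k})_+$ and suppose*
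$$\limsup\ \frac km\,\mathrm{kl}(x_0\,\|\,\mu_0+w/m)<1-h. \tag{2}$$
*Then, with probability $1-o(1)$, some recipe is planted and $J$ is not.*

*Proof.* Under the plain prior, all risks miss $B$ with probability at most $\exp(-M^{1-h}/m)$.

Under the planted prior, no recipe is planted with probability at most $e^{-m}$. By the multiplicative Chernoff bound, the expected number of planted recipes scoring below $x_0$ is at most $me^{-\sqrt m/2}$.

For $\mu\in B$, the likelihood ratio of $\mu_*$ to $\mu$ at score $x$ is $\exp\{k\,\mathrm{kl}(x\|\mu)-k\,\mathrm{kl}(x\|\mu_*)\}$, which is nonincreasing in $x$. By (2), there is $\zeta>0$ such that this ratio is eventually at most $M^{1-h-\zeta}$ for all $x\ge x_0$. At any such score, the posterior odds of being planted are at most
$$\frac{m/M}{(1-m/M)\,M^{-h}/m}\,M^{1-h-\zeta}=o(1).$$
So the probability that $J$ is planted and scores at least $x_0$ is also $o(1)$. ∎

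**Lemma B.4 (Posterior slope).** *Let $f(\mu,x)\ge0$ be Lipschitz in $\mu$ and vanish at $\mu=\mu_0+w$. Put $\sigma^2=\mu(1-\mu)$. Then*
$$k\,\mathbb E[f\,\mathrm{gap}]\ge\mathbb E\big[sV\sigma^2f+\partial_\mu(\sigma^2f)\big].$$
*Here all terms are evaluated at $(\mu_J,\widehat L(J))$ and are set to zero if $J$ is planted.*

*Proof.* At score $x$, the continuous part of the posterior has density $p(\mu)\propto q(\mu)\mu^{kx}(1-\mu)^{k(1-x)}$. Thus $p'/p=sV-k(\mu-x)/\sigma^2$. The function $\sigma^2fp$ is nonnegative at the left endpoint and zero at the right one, so
$$0\ge\int(\sigma^2fp)'\,d\mu=\int\big[\partial_\mu(\sigma^2f)+sV\sigma^2f-k(\mu-x)f\big]\,p\,d\mu .$$
Average over $(S,T)$. ∎

### B.5 Proofs of Theorems 4.2, 4.4, and 4.5

It suffices to argue along subsequences on which $a\to a_0\in[0,1]$. Fix a shape $\varphi$ and constants $h\in(0,1)$ and $\tau\in(0,1]$. Take $\mu_0=\frac12$ and $s=\tau\Lambda$. Since $m/\Lambda\le\varepsilon\to0$, we have $w\to0$ and $s\to\infty$.

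If $a_0=0$, use the plain prior and put $b=0$. Otherwise fix $b>0$ with $h+b^2<1$, and plant at $\mu_*=\frac12-b\Delta$. In this case $w=O(\Delta)$ and $x_0=\frac12-(b+o(1))\Delta$. The left side of (2) is then $2kb^2\Delta^2/m=b^2$, so Lemma B.3 applies.

**Step 1: excess risk.** In both cases, (1) and Lemma B.3 give $\mathrm{exc}\ge b\Delta+w(1-\varphi(V))-w/m$ with probability $1-o(1)$. Since $\Lambda\Delta/m=2a$, this reads
$$\frac\Lambda m\,\mathrm{exc}\ge2a_0b+\frac h\tau\cdot\frac{1-\varphi(V)}{1-\bar\varphi}-o(1). \tag{3}$$
The right side is bounded and $\mathrm{exc}\ge0$, so (3) also holds in expectation.

Taking $a=1$ and $h<1-b^2$, and letting $b\uparrow1$, proves the first claim of Theorem 4.2.

**Step 2: capacity.** Put $Y=4k\,\mathrm{gap}/s$. On the support of $q$ we have $\frac14-w^2\le\sigma^2\le\frac14$. If $f$ is as in Lemma B.4, takes values in $[0,1]$, and has Lipschitz constant $K$, that lemma gives
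$$\mathbb E[f\,(V-Y)]\le4w^2+\frac{K+4}{s}. \tag{4}$$

Take $f=(V-\eta)_+$. Then $K/s=O(1/(ws))=O(1/m)$, so the right side of (4) is $o(1)$. Apply Lemma B.1 on each task with $\theta_t=sf(\mu_t)$, and $\theta_t=0$ for planted recipes. Averaging over the prior,
$$\mathbb E\,\mathsf C_P\ge\frac{s^2}{8k}\,\mathbb E[2fY-f^2]\ge\frac{s^2}{8k}\big(\mathbb E[2fV-f^2]-o(1)\big).$$
Now $2fV-f^2=V^2-(V-f)^2\ge V^2-\eta^2$, and $\eta$ is arbitrary. Hence
$$\sup_P\mathsf C_P\ge\tau^2a^2m\,\big(\mathbb EV^2-o(1)\big). \tag{5}$$

**Step 3: gap.** Suppose $\tau=1$ and $a^2m\to\infty$. Then $Y=\mathrm{gap}/(a\Delta)$ and $k/s^2\to0$. Take $f=(V-\eta-Y_+)_+$, viewed as a function of $\mu$ at a fixed score. It has $K=O(1/w)+4k/s$, and $f^2\le f\,(V-Y)$. By (4), $\mathbb Ef^2\to0$ for every $\eta>0$. Thus
$$(V-Y_+)_+\to0\quad\text{in probability.} \tag{6}$$

**Step 4: mean excess risk.** Assume for now that $a_0<1$, and put
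$$\rho=\frac{1+a_0^2-2a_0b}{h}.$$
Admissible pairs $(h,b)$ can approach $(1-a_0^2,\,a_0)$, so $\rho$ can be made arbitrarily close to $1$.

We have $\Lambda\varepsilon/m=1+a^2$. With $\tau=1$, inequality (3) and the hypothesis $\sup_P\mathbb E\,\mathrm{exc}\le(1+o(1))\varepsilon$ therefore give
$$\mathbb E\varphi(V)\ge1-\rho(1-\bar\varphi)-o(1). \tag{7}$$
Choose $\varphi(v)=v^2$, for which $\bar\varphi=\frac13$. Combining (5) with (7) and letting $\rho\to1$ proves Theorem 4.2.

For the lower bound in Theorem 4.4, replace $g(y)$ by $g(\min(y,1))$, which is no larger. By uniform approximation and an increasing affine change, we may assume that $g$ restricted to $[0,1]$ is a piecewise linear shape $\varphi$. Then (6) gives $\mathbb Eg(Y_+)\ge\mathbb E\varphi(V)-o(1)$. Apply (7) and let $\rho\to1$.

**Step 5: realized excess risk.** Still assuming $a_0<1$, fix $\tau<1$ and choose $(h,b)$ with $\rho<\tau^{-1/2}$. Take $\varphi(v)=v^p$ with $p\ge1$. Under the hypothesis of Theorem 4.5, inequality (3) gives
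$$1-V^p\le\tau\rho+o(1)\le\sqrt\tau$$
with probability $1-o(1)$. By (5),
$$\liminf\frac{\sup_P\mathsf C_P}{a^2m}\ge\tau^2(1-\sqrt\tau)^{2/p}.$$
Let $p\to\infty$ and then $\tau\uparrow1$.

**Step 6: the endpoint.** If $a_0=1$, each accuracy hypothesis also holds with $a$ replaced by any fixed $a'<1$. Apply Steps 4 and 5 at $a'$ and let $a'\uparrow1$. For Theorem 4.4, apply Step 4 to the function $y\mapsto g(a'y)$ and use $g(\mathrm{gap}_+/(a\Delta))\ge g(\mathrm{gap}_+/\Delta)$.

**Step 7: attainment.** For Theorem 4.4, use Proposition 4.3 with $\delta\to0$ so slowly that $\log(2/\delta)=o(a^2m)$. Then $\xi=o(a\Delta)$. Uniformly over tasks, $\mathrm{gap}/(a\Delta)\le\lambda/\Lambda+o(1)$ with probability $1-o(1)$. Since $\lambda/\Lambda$ is uniform on $[0,1]$, the matching upper bound follows.

For Theorem 4.5, let $J\sim Q_\Lambda$. Lemma B.2 gives $\mathsf C_P\le a^2m$. Since $Q_\Lambda(t)\le e^{\Lambda(\widehat L(t^\star)-\widehat L(t))}$, Hoeffding's lemma gives
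$$\mathbb Ee^{\Lambda(L(J)-\widehat L(t^\star))}\le\sum_t\mathbb Ee^{\Lambda\,\mathrm{gap}(t)}\le e^{\Lambda\varepsilon}.$$
Apply Markov's inequality here and Hoeffding's inequality to $\widehat L(t^\star)$. Because $\Lambda\varepsilon\ge m$ and $\varepsilon\ge\Delta$,
$$\mathbb P\big(\mathrm{exc}>(1+2\eta)\varepsilon\big)\le M^{-\eta}+M^{-\eta^2}.$$
Take $\eta=m^{-1/4}$. ∎

### B.6 Proof of Proposition 4.6

(i) We use a fixed-point argument of the kind used for list replicability [8]. For $\mu\in[0,1]^M$, let $p_t(\mu)$ be the probability of choosing $t$ on the product Bernoulli task with means $\mu$. It is a polynomial in $\mu$.

Map each $\mu_t$ to $\mu_t+p_t(\mu)-1/M$, clipped to $[0,1]$. By Brouwer's theorem this map has a fixed point. At that point, $p_t>1/M$ forces $\mu_t=1$, and $p_t<1/M$ forces $\mu_t=0$.

If $p$ is uniform, then $H(J)=m$. Otherwise $L^\star=0$, so the recipes with $p_t>1/M$ have excess risk one and total probability at most $\varepsilon$. The remaining recipes contribute at least $(1-\varepsilon)m$ to $H(J)$. For a deterministic pipeline, $\mathsf C_P\ge H(J)$.

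(ii) This is the finite case of the argument of Li and El Gamal [12]. Write $Q=Q_\lambda$ and $\pi(t)=\mathbb P(J=t\mid\lambda)$. Let $N$ be the rank of $J$ when the recipes are sorted by increasing $E_t/\pi(t)$.

Given $(\lambda,S)$, the minimum $A=E_J/Q(J)$ is a standard exponential independent of $J$. Given also $(A,J)$, each other $E_t$ is $AQ(t)$ plus a standard exponential. So $t$ precedes $J$ with conditional probability at most $\pi(t)AQ(J)/\pi(J)$. Summing over $t$ gives $\mathbb E[N\mid\lambda,S,J]\le1+Q(J)/\pi(J)$.

Jensen's inequality and $\log(1+y)\le\log y+1/y$ now give $\mathbb E\log N\le\kappa+1$. Compare the law of $N$ with the law proportional to $j^{-\beta}$, where $\beta=1+1/(\kappa+1)$:
$$H(N)\le\beta\,\mathbb E\log N+\log\sum_{j\ge1}j^{-\beta}\le\kappa+2+\log(\kappa+2).$$
On a fixed task, $(\lambda,E,N)$ determines $J$. Hence $\mathrm I(\lambda,E,J;S)=H(J\mid\lambda,E)\le H(N)$. ∎

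### B.7 Proof of Theorem 5.1

**(i)** For $v\in[0,r)$, write $\theta=-\log(1-v)$ and
$$F_n(v)=-\mathbb E\log\Big(\frac1M\sum_te^{-\theta\sum_{i\le n}Z_{i,t}}\Big).$$
Let $Q$ be the Gibbs law given by these weights. By exchangeability, $(1-v)F_n'(v)/n=\mathbb E\,\mathbb E_{t\sim Q}Z_{i,t}$ for each $i\le n$.

We have $F_n(0)=0$ and $F_n(v)\le m+\theta nL^\star$. Since $m=kR\chi(r)$ and $\theta L^\star\le R(r-\chi(r))$,
$$F_n(v)\le nrR\qquad\text{for }n\ge k. \tag{8}$$

Put $X(t)=Z_{i,t}$. Dropping example $i$ gives $Q^{-i}\propto Qe^{\theta X}$. Because $0\le X\le1$,
$$\mathbb E_{Q^{-i}}X\le\frac{\mathbb E_QX}{1-v},\qquad \mathrm{KL}(Q\|Q^{-i})=\log\mathbb E_Qe^{\theta X}-\theta\,\mathbb E_QX\le\frac{\chi(v)}{1-v}\,\mathbb E_QX .$$
The second bound uses $e^{\theta X}\le1+(e^\theta-1)X$ and $e^\theta-1-\theta=\chi(v)/(1-v)$.

Use the first inequality with $n=i=k+1$. It shows that the mean risk of the rule at $v$, run on $k$ examples, is at most $F_{k+1}'(v)/(k+1)$. Averaging over $v$ and using (8) gives $\mathbb EL(J)\le R$.

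Now let $F=F_k$, and let $I_v$ be the capacity at $v$. The first inequality of Lemma B.2, and comparison with the uniform law, give respectively
$$I_v\le\chi F',\qquad I_v\le\mathbb E\,\mathrm{KL}(Q\|\mathrm{Unif})=F-vF'+\chi F' .$$
Put $G(v)=v^{-1}\int_0^v\chi$. Then $G+vG'=\chi$, and $0\le G\le\chi\le v$ implies $G'\in[0,1]$. Combining the two bounds with weights $1-G'$ and $G'$ gives
$$I_v\le G'F+(\chi-vG')F'=(GF)'.$$
Averaging over $v$ and using (8), we obtain $\mathsf C_P\le G(r)kR=c(r)m$.

**(ii)** Fix $\rho>1$ and a small $h>0$. Use the planted prior with
$$\varphi(v)=\frac{\chi(rv)}{\chi(r)},\qquad s=kr,\qquad\mu_*=(1-r)R,\qquad\mu_0=R-\frac{\rho hm}{kr}.$$
The derivative $\chi'(v)=-\log(1-v)$ is positive and increasing on $(0,1)$, so $\varphi$ is a shape. Its mean is $\bar\varphi=c(r)$. The quantities $R$, $w$, $\mu_0$, and $\mu_*$ are constant multiples of $m/k\to0$.

*Hiding the planted recipes.* Let $\alpha=(1-r)/\chi(r)$ and $d(z)=z-\alpha-\alpha\log(z/\alpha)$, with $d(z)=z$ if $\alpha=0$. Expanding $\mathrm{kl}$ near zero shows that the left side of (2) equals $d(z_1-\rho h/r)$, where $z_1=1/\chi(r)$. Since $d(z_1)=1$ and $d'(z_1)=r$, this is $1-\rho h+O(h^2)$. For small $h$, condition (2) therefore holds and $\mu_0>\mu_*$.

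*Risk.* By Lemma B.3, the task lies in $\mathcal P_r$ with probability $1-o(1)$. Tasks outside $\mathcal P_r$ contribute $o(R)$ to the mean risk and $o(m)$ to the prior mean of $\mathrm I(J;S)$. By (1) and Lemma B.3,
$$\sup_{\mathcal P_r}\mathbb EL(J)\ge\mu_0+w\big(1-\mathbb E\varphi(V)\big)-o(R).$$
Letting $h\downarrow0$ proves the lower bound on risk. If the left side is at most $(1+o(1))R$, the same inequality gives
$$\mathbb E\varphi(V)\ge1-\rho(1-c(r))-o(1). \tag{9}$$

*Capacity.* Put $W=r(V-\eta)_+$ and $f=-\log(1-W)$. For fixed $\eta>0$, the function $f$ is bounded and has Lipschitz constant $O(1/w)$. Thus $\partial_\mu(\sigma^2f)=O(1)$. Since $rV\ge W$ and $k\sigma^2=k\mu-o(m)$, Lemma B.4 gives
$$k\,\mathbb E[f\,\mathrm{gap}]\ge\mathbb E[k\mu_JWf]-o(m).$$

For a recipe with Bernoulli risk $\mu$,
$$\log\mathbb Ee^{kf\,\mathrm{gap}(t)}=k\big(f\mu+\log(1-\mu W)\big)\le k\mu(f-W).$$
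Apply Lemma B.1 with $\theta_t=kf(\mu_t)$, taking $\theta_t=\psi_t=0$ for planted recipes. Since $Wf-f+W=\chi(W)$,
$$\sup_{\mathcal P_r}\mathsf C_P\ge\mathbb E[k\mu_J\chi(W)]-o(m)\ge\frac{\mu_0}{R}\,m\,\mathbb E\varphi\big((V-\eta)_+\big)-o(m).$$
Use (9) and the uniform continuity of $\varphi$. Letting $\eta\downarrow0$, then $h\downarrow0$, and then $\rho\downarrow1$ gives $(c(r)-o(1))m$. ∎
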